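# Local orientation of causal networks at an average cost linear in the depth

Claude

*Autonomous unpublished manuscript*

## Abstract

To predict a target under interventions, one must tell its direct causes from its direct effects. Sequential local methods, beginning with PCD-by-PCD, may visit a number of variables that is exponential in the length $L$ of the paths left undirected by the v-structures. We show that this cost is needed to decide which directions are identifiable, but not to get those directions right.

Our algorithm, Small-Side, returns for every target its edges in one fixed graph that is Markov equivalent to the true network. Latent confounders are allowed. If Markov blankets have size at most $K$, it finds $O(K^5L)$ blankets on average over the targets, whatever the number of variables. Here $L$ is at most twice the depth of the network. A capped version reports all identifiable arrowheads, and reports false ones at only a small fraction of the targets. For fixed $K$ both algorithms are optimal. In contrast, any algorithm that returns the marks of the equivalence class can be forced to have average cost exponential in $L$. Without latent confounders, our result gives every identifiable prediction of a target from the other variables under manipulation, at an average cost linear in $L$.

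**Keywords:** Causal network, Latent variables, Local structural learning, Markov equivalence, Query complexity.

## 1. Introduction

A cause of a target remains informative about the target when it is set from outside. An effect does not. Prediction under interventions therefore needs the directions of the edges at the target. In a large network, we would like to obtain them without learning the rest of the graph. The difficulty is that a direction may be forced by a very distant v-structure.

Yin et al. (2008) introduced PCD-by-PCD for this problem. It enlarges a neighborhood of the target until the edges at the target are oriented as in the global equivalence class. They bounded the number of neighborhood searches by $O(K^L)$, for neighborhoods of size $K$ and an undirected path of length $L$. They suggested a cap on the number of visited variables, with no guarantee on what the cap loses.

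Later methods search by Markov blankets (Wang et al., 2014; Gao and Ji, 2015) and allow latent variables (Xie et al., 2024) and selection bias (Li et al., 2026). Their goal is still to reproduce the marks of the equivalence class, and such a search may have to process every variable (see Schubert et al., 2026). Loranchet and Assaad (2025) study what a neighborhood of given radius determines. Franquesa Monés et al. (2026) bound the number of tests for the global problem.

We propose a different goal: to return the edges of the target in *one member* of the equivalence class, the same member for all targets. This is what a consistent global search over graphs provides, and it gets every identifiable direction right. The change removes the exponential cost. For fixed $K\ge3$, our results are as follows.

| Output at the target | Number of blanket searches |
|---|---|
| The marks of the equivalence class | $2^{\Omega(L)}$ on average over targets |
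| The edges in one fixed equivalent graph | $\Theta(L)$ on average over targets |
| All identifiable arrowheads and no false one, at all but a fraction $\varepsilon$ of targets | $\Theta(L/\varepsilon)$ as a cap for each target |

The upper bounds hold on every network, including networks with latent confounders. No randomness of the graph or of the causal order is assumed. The last lower bound holds for $\varepsilon$ between $2^{-\Omega(L)}$ and a small constant. For $n$ variables and depth $O(\log n)$, the first two rows give $\Omega(n)$ against $O(\log n)$.

Several ingredients come from earlier work.

- Consistent local access to one global solution is the model of Rubinfeld et al. (2011). Averaging the cost over nodes appears in Feuilloley (2020).
- Searching several sides in parallel and paying for the small ones goes back to Even and Shiloach (1981).
- Our peelings adapt the sink elimination of Dor and Tarsi (1992). Their monotonicity is the antimatroid property (Korte et al., 1991).
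- Dependence created by conditioning is known to exclude ancestry (Claassen and Heskes, 2011; Shiragur et al., 2024).
- Equivalent graphs with only invariant bidirected edges were constructed globally by Zhang and Spirtes (2005) and Zhang (2008).

What we add is a canonical member of the class that can be computed locally, and tight bounds on the cost of doing so.

Section 2 separates the arrowheads that can be read from nearby blankets from the remaining ones. Section 3 gives the algorithms, examples and lower bounds. Section 4 treats prediction, and Section 5 discusses limitations. The lemmas are proved in Appendix A and the theorems in Appendix B.

## 2. Preliminaries

### 2.1 Networks and cost

The network $G$ is a maximal ancestral graph (MAG) with directed and bidirected edges on a set $V$ of $n$ labeled variables (Richardson and Spirtes, 2002). *Ancestral* means that an edge between $u$ and $v$ has an arrowhead at $u$ only if $u$ is not an ancestor of $v$. *Maximal* means that any two nonadjacent nodes can be m-separated. Directed acyclic graphs (DAGs) are the case without bidirected edges.

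Throughout, the distribution is Markov and faithful to $G$, and independence tests make no errors. A mark is *invariant* if it is present in all graphs Markov equivalent to $G$. The invariant marks form the partial ancestral graph (PAG), or the completed partially directed graph (CPDAG) when only DAGs are considered.

We write $An(S)$ for the ancestors of $S$ in $G$, including $S$. A *collider path* is a path whose interior nodes are all colliders; a single edge counts as one. A *v-structure* is a collider path of three nodes with nonadjacent ends. The Markov blanket $MB(x)$ is the set of nodes joined to $x$ by a collider path, and $MB^+(x)=MB(x)\cup\{x\}$. We use two parameters:

- $K\ge1$ bounds the size of all blankets, and hence all degrees.
- $L$ is the largest number of nodes on a chordless path with no edge in a v-structure.

Such a path has no collider, so its nodes lie on at most two directed paths. Thus $L$ is at most twice the *depth*, the largest number of nodes on a directed path. Our algorithms need to know neither $K$ nor $L$.

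A *call* at $x$ finds $MB(x)$, for example by testing $x$ against each other variable given all the rest. Like Yin et al. (2008), we measure cost by the number of such searches.

Their PCD sets contain the parents, the children and possibly some descendants of a node. In a DAG whose PCD sets have size at most $k$, we may take $K=k^2$. Moreover $k+1$ PCD searches give a set containing $MB^+(x)$, inside which $MB(x)$ is found by one test per variable. So our bounds also bound the number of PCD searches, with factors polynomial in $k$.

### 2.2 Fixed arrowheads and free edges

Say that $S\subseteq V$ *links* two distinct nodes $a,b$ if some collider path between them lies in $An(\{a,b\}\cup S)$.

**Lemma 1** *The following are equivalent: (i) $S$ does not link $a,b$; (ii) $a\perp b\mid (S\cup S')\setminus\{a,b\}$ for some $S'\subseteq MB(a)$; (iii) the same holds for some $S'\subseteq V$.*

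Thus linking depends only on the equivalence class, and it can be decided by $2^K$ tests after a call at $a$. The empty set links $a,b$ exactly when they are adjacent.

Write $u\preceq v$ if, for all $a,b,S$,
$$S\cup\{u\}\text{ links }a,b\quad\Longrightarrow\quad S\cup\{v\}\text{ links }a,b. \tag{1}$$
This relation is reflexive and transitive, and it holds whenever $u\in An(v)$. Hence, if $u,v$ are adjacent and $u\not\preceq v$, their edge has an invariant arrowhead at $u$. We call this arrowhead *fixed*.

An edge with no fixed arrowhead is *free*. Let $F$ be the undirected graph of free edges, and let $N(v)$ be the set of neighbors of $v$ in $F$. Let $In(v)$ be the set of nodes whose edge with $v$ has a fixed arrowhead at $v$. Transitivity gives a fact that we use repeatedly:
$$\text{an edge of }G\text{ between two nodes of one component of }F\text{ is free.} \tag{2}$$
A free edge may still have an invariant direction, forced from far away. Fixed arrowheads, however, always have a nearby witness.

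**Lemma 2** *If $u,v$ are adjacent and $u\not\preceq v$, then (1) fails for some $a,b\in MB^+(v)$ and $S\subseteq MB^+(v)$.*

To *inspect* $x$, make calls at all nodes within two blanket steps of $x$, and apply Lemmas 1 and 2. This gives the edges at $x$, their fixed arrowheads, and the adjacencies among the neighbors of $x$. It takes $O(K^2)$ calls and $2^{O(K)}$ further tests, each conditioning on at most $2K$ variables.

## 3. Local orientation by peeling

A node $c\notin X$ is *peelable after* a set $X$ if every node of $N(c)\setminus X$ is adjacent to all other nodes of $(N(c)\setminus X)\cup In(c)$. This condition is *monotone*: it remains true when $X$ grows. A *peeling* is a sequence of distinct nodes, each peelable after the set of its predecessors. It is *full* if it contains all nodes.

A full peeling $\sigma$ defines a graph $H_\sigma$ with the same adjacencies as $G$. An edge that is not free has its fixed arrowheads and no others. A free edge is directed toward the end that comes first in $\sigma$. The peeling condition says precisely that no free edge belongs to a v-structure of $H_\sigma$.

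**Lemma 3** *(a) Every ordering of $V$ in which descendants in $G$ precede their ancestors is a full peeling. Every peeling extends to a full one.*

*(b) For every full peeling $\sigma$, the graph $H_\sigma$ is a MAG Markov equivalent to $G$. It is a DAG if $G$ is.*

Let $D_\sigma(v)$ consist of $v$ and the nodes reachable from $v$ by directed paths of free edges in $H_\sigma$. For $w\in N(v)$, delete $v$ and $N(v)\setminus\{w\}$ from $F$. The component containing $w$ is the *branch* $R(v,w)$. Different branches may overlap.

**Lemma 4** *Let $\sigma$ be a full peeling.*

*(a) The nodes of $D_\sigma(v)$, in the order of $\sigma$, form a peeling that ends at $v$.*

*(b) $D_\sigma(v)$ is the union of $\{v\}$ and the branches $R(v,w)$ for which $v\to w$ in $H_\sigma$.*

*(c) $\sum_v|D_\sigma(v)|\le KLn$.*

We now choose the member of the class. Define
$$s(v)=\text{the length of a shortest peeling that ends at }v.$$
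Different nodes attain this minimum in different graphs of the class. Nevertheless, the minima fit together.

**Lemma 5** *Sorting $V$ by increasing $s(v)$, with ties broken by label, gives a full peeling $\sigma^*$.*

Put $G^*=H_{\sigma^*}$. This graph depends only on the equivalence class and the labels.

### 3.1 Two algorithms: Small-Side and Capped

Both algorithms use the following procedure.

> **Procedure: Peel** (Node $v$; Budget $t$)
>
> (a) Inspect $v$. Search each branch $R(v,w)$ breadth first, until it is exhausted or $t$ of its nodes have been inspected.
>
> (b) For each collection of exhausted branches, possibly empty, let $D$ be their union with $\{v\}$.
>
> (c) Return all such $D$ that have at most $t$ nodes and can be ordered as a peeling ending at $v$.

Step (c) needs no new calls. By monotonicity it can be done greedily: remove peelable nodes of $D\setminus\{v\}$ in any order, and then check $v$.

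> **Algorithm: Small-Side** (Target $T$)
>
> 1. Run Peel$(T,t)$ for $t=1,2,4,\ldots$ until it returns a set. Record the smallest returned size as $s(T)$.
> 2. With this $t$, run Peel$(u,t)$ for each $u\in N(T)$. Record the smallest returned size as $s(u)$. If nothing is returned, record that $s(u)>t$.
> 3. Give each edge at $T$ that is not free its fixed arrowheads and no others. Direct each free edge at $T$ toward the end with smaller $s$, breaking ties by label. Return these edges.

**Theorem 1** *For every network $G$ and every target $T$, Small-Side returns the edges at $T$ in $G^*$. This graph is Markov equivalent to $G$, and it is a DAG if $G$ is. In particular, every invariant mark on the edges at $T$ is returned correctly. The algorithm makes $O(K^4s(T))$ calls and $2^{O(K)}s(T)$ further tests, and*
$$\frac1n\sum_{T\in V}s(T)\le KL .$$
*Hence its average number of calls is $O(K^5L)$.* ■

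Runs for different targets share no information, so the average is the expected cost for one uniformly chosen target. In a DAG, Lemmas 3(a) and 4(a) also show that $s(T)$ is at most the number of descendants of $T$, counting $T$. This holds however distant the v-structure that forces its edges may be.

The second algorithm has the same budget at every target and may leave edges unoriented.

> **Algorithm: Capped** (Target $T$; Budget $t$)
>
> 1. Run Peel$(x,t)$ for every $x\in\{T\}\cup N(T)$.
> 2. Report the fixed arrowheads on the edges at $T$.
> 3. For each free edge at $T$, and each of the two ways of naming its ends $u,v$, report an arrowhead at $v$ unless Peel$(u,t)$ returned a set that omits $v$.

**Theorem 2** *At every target, Capped makes $O(K^4t)$ calls and reports every arrowhead of the PAG on the edges at the target. If $G$ is a DAG, the same holds for the CPDAG. At all but at most $K(K+1)Ln/t$ targets, every reported arrowhead is present in the true graph $G$.* ■

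Thus a cap of $O(K^6L/\varepsilon)$ calls loses no identifiable arrowhead and causes errors at no more than a fraction $\varepsilon$ of the targets.

### 3.2 Comparison between algorithms

**Example 1.** Take a complete binary tree with sibling leaves $a,b$ and their neighbor $c$. Put $a\to c\leftarrow b$ and direct all other edges away from $c$. Every direction is identifiable, but only the two arrowheads at $c$ are fixed. PCD-by-PCD must reach $a$ and $b$, which takes $\Omega(n)$ searches on average. Small-Side returns the same arrows, with $O(1)$ calls at a leaf and $O(\log n)$ calls on average.

**Example 2.** Direct the same tree away from any one node. Now no mark is invariant, and a method that reproduces the CPDAG or PAG orients nothing. If one side of an edge has at most $t$ nodes and the other has more, Capped points the edge toward the small side. By Theorem 2, its arrowheads are true at all but a fraction $O((\log n)/t)$ of the targets, whichever node is the true root. This does not contradict Markov equivalence, because the exceptional targets depend on the root.

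**Example 3.** Outside trees, pointing each edge toward its smaller branch does not work. Take a triangle $u,v,w$. Add a node $x$ adjacent to $u,v$ and a node $x'$ adjacent to $x,v$. Repeat this for the other two rotations of $(u,v,w)$. The graph is chordal, so it is the skeleton of a DAG without v-structures, in which all edges are free. We have $|R(u,v)|=4$ and $|R(v,u)|=3$. The pairwise rule therefore creates the cycle $v\to u\to w\to v$. Comparing the numbers $s(\cdot)$ avoids this.

### 3.3 Computational complexity: lower bounds

For the lower bounds we allow more powerful algorithms. They may be randomized, they are given the skeleton, and a call at $x$ reveals the answers to all tests $x\perp y\mid S$. One such call can simulate a blanket search, a PCD search or a test between two variables. Our upper bounds also hold in this model, since in each of our tests a call has been made at one of the two tested variables.

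**Theorem 3** *Let $K\ge3$ and $h\ge2$. There is a family of DAGs on $n\ge(K-1)^h$ nodes, with blankets of size at most $K$ and $L\le2h+1$, that has the following property. Suppose that on each member an algorithm returns the CPDAG marks, or the PAG marks, at a uniformly random target with probability at least $2/3$. Then its expected number of calls is at least $n/216$ on some member whose CPDAG is fully directed.* ■

So no better stopping rule can remove the exponential in the bound of Yin et al. (2008). Yet on the hard member, Small-Side returns exactly the arrows of the CPDAG at every target.

**Theorem 4** *Let $m\ge2$ be a power of two, and let $\ell$ be an integer with $\log_2m\le\ell\le m$. For every algorithm there is a DAG with blankets of size at most $3$, with $L\le3\ell+4$ and with a fully directed CPDAG, on which the following holds. With probability at least $\ell/(36m)$ at a uniformly random target, the algorithm makes more than $m/2$ calls or fails to return the true directions.* ■

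This has three consequences.

1. An algorithm that always gets the identifiable directions right needs $\ell/72=\Omega(L)$ calls on average. So Theorem 1 is tight for fixed $K$.
2. With a cap of $C=m/2$ calls, any algorithm fails at a fraction $\Omega(L/C)$ of the targets. So Theorem 2 is tight for fixed $K$ in this range of caps.
3. Taking $m=2^\ell$ shows that individual targets can need exponentially many calls. So the averaging in Theorem 1 cannot be avoided.

## 4. Prediction

Let $G$ be a DAG with positive density $p$. Suppose that the variables in a known set $M\not\ni T$ are manipulated and drawn independently of their parents. If the causal graph is $H$, the manipulated distribution of $T$ given all other variables is
$$f_H\;\propto\;p\big(T\mid pa_H(T)\big)\prod_{c\in ch_H(T)\setminus M}p\big(c\mid pa_H(c)\big),$$
where $pa_H$ and $ch_H$ denote parents and children. This formula uses the parent sets of several nodes, so the separate local answers must come from one graph. Theorem 1 provides this.

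**Corollary 1** *The parent sets in $f_{G^*}$ can be found with $O(K^6L)$ calls on average over $T$. For every $M$, every metric $\rho$ on predictors and every predictor $f$,*
$$\max_H\rho(f_{G^*},f_H)\le2\max_H\rho(f,f_H),$$
*where $H$ ranges over the DAGs equivalent to $G$. In particular, $f_{G^*}=f_G$ whenever the equivalence class determines the prediction.* ■

Here $f$ may be chosen with full knowledge of $p$ and of the global CPDAG. In this sense, global learning can improve the worst-case error of the local prediction by at most a factor of two.

## 5. Discussion

Local learning has usually joined two tasks: finding the identifiable directions and certifying that they are identifiable. Their costs differ exponentially. The first takes a number of searches linear in the depth on average, even with latent confounders. The second may require visiting a constant fraction of the network.

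An individual arrow returned by Small-Side should therefore not be read as a proof of causation. It is true if its direction is identifiable, and otherwise it is only compatible with the data. Our results assume exact tests, and we have not studied finite samples. The powers of $K$ have not been optimized. Selection bias and directed cycles are not covered.

## Appendix A.

This appendix proves the lemmas. We use three published facts.

**(F1)** (Richardson and Spirtes, 2002, Theorem 3.18.) Let $A=An(\{a,b\}\cup S)$. Form the undirected graph on $A$ that joins two nodes when a collider path between them lies in $A$. Then $S$ m-separates $a,b$ if and only if it separates them in this graph.

**(F2)** (Richardson and Spirtes, 2002, Theorem 4.2.) An ancestral graph is maximal if and only if no two nonadjacent nodes $a,b$ are joined by a collider path all of whose nodes are ancestors of $a$ or $b$.

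**(F3)** (Spirtes and Richardson, 1996; see Zhang and Spirtes, 2005, Proposition 1.) A path $x,q_1,\ldots,q_r,c,y$ with $r\ge1$ *discriminates* $c$ if $x,y$ are nonadjacent and each $q_i$ is a collider on the path and a parent of $y$. Two MAGs are Markov equivalent if and only if they have the same adjacencies and v-structures and, on every path that discriminates a node in both, that node is a collider in both or in neither.

We also need the following observation.

**(O)** *In $G$, both arrowheads at the center of a v-structure are fixed. So are both arrowheads at a collider $c$ on a path that discriminates $c$.*

For a v-structure $a,c,b$, the set $\{c\}$ links $a,b$, while $\{a\}$ and $\{b\}$ do not, by (F2). For the discriminating path, $\{c\}$ links $x,y$ because every $q_i$ lies in $An(y)$. For the same reason, (F2) shows that $\{q_r\}$ and $\{y\}$ do not link $x,y$. This proves (O). In particular, no free edge belongs to a v-structure of $G$.

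**Proof of Lemma 1.** Assume (i). Put $A=An(\{a,b\}\cup S)$ and $S'=MB(a)\cap A$. Adding $S'$ does not change the ancestral set $A$. In the graph of (F1), all neighbors of $a$ lie in $S'\setminus\{b\}$, which gives (ii). Clearly (ii) implies (iii). If $S$ links $a,b$, then $a,b$ are adjacent in the graph of (F1) for every $S'$, so (iii) fails. ■

**Proof of Lemma 2.** Choose $a,b,S$ for which (1) fails. Let $\pi$ be a collider path between $a,b$ in $An(\{a,b,u\}\cup S)$, and put $A=An(\{a,b,v\}\cup S)$. Some node $q$ of $\pi$ lies outside $A$. Every such node is interior to $\pi$ and is an ancestor of $u$.

Take a directed path $q=w_0\to\cdots\to w_r=u$. No $w_i$ lies in $A$, since $q$ does not. Thus no $w_i$ equals $v$ or is an ancestor of $v$. Every edge between $v$ and some $w_i$ therefore has an arrowhead at $w_i$.

Suppose first that some $w_i$ is not adjacent to $v$, and take the largest such $i$. Then $i<r$, and $w_i,w_{i+1},v$ is a v-structure with center in $An(u)$. So $w_i\in MB(v)$ and $\{u\}$ links $w_i,v$. By (F2), $\{v\}$ does not link them. This is the required witness, with $S=\emptyset$.

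Otherwise $v$ is adjacent to $q$, by an edge with an arrowhead at $q$. We claim that all nodes of $\pi$ lie in $MB^+(v)$. If $v$ is on $\pi$, this follows by taking subpaths of $\pi$. If not, the edge from $v$ to $q$, followed by a subpath of $\pi$ in either direction, is a collider path.

Let $S'$ be the set of nodes of $\pi$ that lie in $A$. The other nodes of $\pi$ lie in $An(u)$, so $S'\cup\{u\}$ links $a,b$. Since $An(\{a,b,v\}\cup S')\subseteq A$, the set $S'\cup\{v\}$ does not link them. ■

**Proof of Lemma 3.** (a) Consider such an ordering and a node $c$. The edges between $c$ and later nodes have arrowheads at $c$ in $G$. So do the edges between $c$ and $In(c)$. A failure of the peeling condition would thus put a free edge in a v-structure of $G$, contrary to (O). To extend a given peeling, append the missing nodes in this ordering and use monotonicity.

(b) Write $H=H_\sigma$. Every directed edge $u\to v$ of $H$ satisfies $u\preceq v$, so ancestry in $H$ implies $\preceq$. Both arrowheads of a bidirected edge of $H$ are fixed, so that edge is also bidirected in $G$.

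*$H$ is ancestral.* All nodes of a directed cycle would be related by $\preceq$ in both directions, so all its edges would be free. This is impossible because free edges are directed according to $\sigma$. The ends of a bidirected edge are incomparable under $\preceq$, so neither is an ancestor of the other. It also follows that $H$ is a DAG if $G$ is.

*$H$ is maximal.* Otherwise (F2) gives a collider path $a,q_1,\ldots,q_r,b$ in $H$, with $a,b$ nonadjacent and each $q_i$ an ancestor in $H$ of $a$ or $b$. Because of the arrowhead at $q_1$, this node is not an ancestor of $a$, so it is an ancestor of $b$. Likewise $q_r$ is an ancestor of $a$. If the first edge were $a\to q_1$, then $q_r$ would be an ancestor of $b$, contradicting the arrowhead at $q_r$ on the last edge. Hence the first edge is bidirected, and by symmetry so is the last.

The whole path is therefore bidirected in $H$, and so also in $G$. Thus $\{q_1,\ldots,q_r\}$ links $a,b$ in $G$. Each $q_i$ satisfies $q_i\preceq a$ or $q_i\preceq b$. By (1) we can replace the $q_i$, one at a time, by $a$ or $b$ and keep a linking set. So $\{a,b\}$ links $a,b$, contradicting (F2) for $G$.

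*$H$ is equivalent to $G$.* We check (F3). By (O), every v-structure of $G$ is one of $H$. A v-structure of $H$ contains no free edge, so its central arrowheads are fixed and it is a v-structure of $G$.

Now let $x,q_1,\ldots,q_r,c,y$ discriminate $c$ in both graphs. If $c$ is a collider in $G$, it is one in $H$ by (O). If $c$ is a collider in $H$, then $q_r\leftrightarrow c$ in $H$. The edge $y\to c$ is impossible, since $q_r\to y$ would then make $q_r$ an ancestor of $c$. So $q_r\leftrightarrow c\leftrightarrow y$ in $H$, and hence in $G$. ■

**Proof of Lemma 4.** In this proof, parents, ancestors and directed paths refer only to the free edges of $H_\sigma$. By (2) and acyclicity, a shortest directed path between two nodes is chordless in $G$.

(a) For $c\in D_\sigma(v)$, the members of $N(c)$ that precede $c$ in $\sigma$ are its children, and they all lie in $D_\sigma(v)$. So restricting $\sigma$ to $D_\sigma(v)$ does not change the peeling condition at $c$. All other nodes of $D_\sigma(v)$ precede $v$.

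(b) Suppose that $v\to w$ and $z\in R(v,w)$. Take a shortest path from $w$ to $z$ in the branch, and put $v$ in front of it. The resulting path is chordless by (2). Its first edge points forward. Each later edge does too, since otherwise two free edges would form a v-structure. Thus $z\in D_\sigma(v)$. Conversely, a shortest directed path $v\to w\to\cdots\to z$ is chordless, so its part after $v$ lies in $R(v,w)$.

(c) It suffices to show that every node has at most $KL$ ancestors, counting itself. We follow last parents, as in Chickering (1995). Start from a node $y_0$. Let $y_{i+1}$ be the parent of $y_i$ that comes first in $\sigma$, and stop at a node $y_r$ with no parent.

The parents of $y_i$ are pairwise adjacent by the peeling condition, and their edges are free by (2). Hence every parent of $y_i$ other than $y_{i+1}$ is a parent of $y_{i+1}$. Repeating this argument shows that every parent of $y_i$ equals some $y_j$ with $j>i$, and that this $y_j$ is a parent of all of $y_i,\ldots,y_{j-1}$.

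So the ancestors of $y_0$ are exactly $y_0,\ldots,y_r$, and each edge $y_j\to y_i$ has $j-i\le K$. A shortest directed path from $y_r$ to $y_0$ is chordless and, by (O), has no edge in a v-structure of $G$. It therefore has at most $L$ nodes. Thus $r+1\le K(L-1)+1\le KL$. ■

**Proof of Lemma 5.** Let $c_1,\ldots,c_r=v$ be a peeling with $r=s(v)$. Its prefixes are peelings, so $s(c_i)\le i<s(v)$ for $i<r$. Hence $c_1,\ldots,c_{r-1}$ all precede $v$ in $\sigma^*$. By monotonicity, $v$ is peelable after its predecessors in $\sigma^*$. ■

## Appendix B.

This appendix proves the results of Sections 3 and 4. By Lemma 4(a,b), the procedure Peel has the following property.

**(P)** *If $\sigma$ is a full peeling and $|D_\sigma(v)|\le t$, then Peel$(v,t)$ returns $D_\sigma(v)$.*

**Proof of Theorem 1.** Every set returned by Peel$(v,t)$ has size between $s(v)$ and $t$. Conversely, extend a shortest peeling ending at $v$ to a full peeling $\sigma$. The set $D_\sigma(v)$ lies among the first $s(v)$ nodes of $\sigma$, so by (P) it is returned whenever $s(v)\le t$. Thus Peel$(v,t)$ determines $s(v)$ if $s(v)\le t$, and returns nothing otherwise.

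Step 1 therefore stops with $s(T)\le t<2s(T)$, and step 2 determines the order of $T$ and each $u\in N(T)$ in $\sigma^*$. So the output agrees with $G^*$. Lemmas 5 and 3(b) give the stated properties of $G^*$.

One run of Peel$(v,t)$ inspects at most $Kt+1$ nodes. Hence the algorithm makes $O(K^2s(T))$ inspections, which gives the bounds on calls and tests. Finally, for any full peeling $\sigma$, Lemma 4(a,c) gives $\sum_Ts(T)\le\sum_T|D_\sigma(T)|\le KLn$. ■

**Proof of Theorem 2.** There are $O(K^2t)$ inspections, and so $O(K^4t)$ calls.

Suppose that no arrowhead is reported at $v$ on an edge $uv$ at the target. If the edge is not free, every $H_\sigma$ has a tail at $v$. If it is free, some peeling contains $u$ and omits $v$. A full extension $\sigma$ of this peeling has $v\to u$ in $H_\sigma$. In both cases Lemma 3(b) shows that the arrowhead is not in the PAG, nor in the CPDAG when $G$ is a DAG.

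Now let $\sigma$ be an ordering as in Lemma 3(a). Suppose that a reported arrowhead at $v$ on an edge $uv$ is false. Then the edge is free and is $v\to u$ in $G$. So $u$ precedes $v$ in $\sigma$, and $D_\sigma(u)$ omits $v$. Since the arrowhead was reported, (P) forces $|D_\sigma(u)|>t$. By Lemma 4(c), there are at most $KLn/t$ such nodes $u$. The target is one of them or is adjacent to one of them, which gives the bound. ■

Both lower bounds use the same construction. In a tree, a *twin pair* $\kappa=\{a,b\}$ consists of two leaves with a common neighbor $c$. Let $G_\kappa$ have $a\to c\leftarrow b$ and all other edges directed away from $c$. Let $G_0$ be any orientation of the tree without v-structures.

Every arrowhead of $G_\kappa$ is invariant, since any other choice would remove or add a v-structure. No mark of $G_0$ is invariant, since any node can serve as its root.

The only path of $G_\kappa$ with a collider is $a,c,b$. Hence $G_\kappa$ and $G_0$ agree on all tests $x\perp y\mid S$ with $\{x,y\}\ne\kappa$. For the same target and random choices, the runs on $G_0$ and $G_\kappa$ therefore coincide until a call is made at a node of $\kappa$. We say that such a call *touches* $\kappa$.

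**Proof of Theorem 3.** Take the complete $(K-1)$-ary tree of height $h$. It has $(K-1)^h\le n\le2(K-1)^h$ nodes and contains
$$m=(K-1)^{h-1}\lfloor(K-1)/2\rfloor\ge n/6$$
disjoint twin pairs. The family consists of $G_0$ and these $m$ graphs $G_\kappa$. Their blankets have size at most $K$, and their paths have at most $2h+1$ nodes.

Probabilities refer to the target and to the random choices of the algorithm. If the run on $G_0$ does not touch $\kappa$, the outputs on $G_0$ and $G_\kappa$ are equal, so they cannot both be correct. Both are correct with probability at least $1/3$. Hence the run on $G_0$ touches each $\kappa$ with probability at least $1/3$.

The first $\lfloor m/6\rfloor$ calls touch at most $m/6$ pairs. So some $\kappa$ is touched by these calls with probability at most $1/6$. With probability at least $1/6$, this $\kappa$ is first touched by a later call, and then the run on $G_\kappa$ makes more than $m/6$ calls. The expected cost on $G_\kappa$ is at least $m/36\ge n/216$. ■

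**Proof of Theorem 4.** Take two complete binary trees with $2m$ leaves each, and join their roots by a path with $\ell$ interior nodes. Then $n=8m-2+\ell\le9m$, and there are $2m$ twin pairs. In each $G_\kappa$, blankets have size at most $3$ and $L\le\ell+2(\log_2m+2)\le3\ell+4$.

Fix the random choices and a target among the $\ell$ interior nodes. In $G_\kappa$, its edges point away from the tree that contains $\kappa$. Run the algorithm on $G_0$, allowing at most $m/2$ calls. This run touches at most $m/2$ pairs.

If it has not finished, the algorithm exceeds $m/2$ calls on $G_\kappa$ for every untouched $\kappa$. If it has finished, its output is wrong for all $m$ pairs in at least one of the two trees, and at least $m/2$ of those pairs are untouched. In either case the algorithm exceeds $m/2$ calls or errs for at least a quarter of the pairs.

For a uniformly random pair and target, this event therefore has probability at least $\ell/(4n)\ge\ell/(36m)$. Some fixed $\kappa$ attains this bound. ■

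**Proof of Corollary 1.** Run Small-Side at $T$ and at its children in $G^*$. Each node is used for at most $K+1$ targets, so Theorem 1 gives the cost. Since $G^*$ is one of the DAGs $H$, the inequality follows from $\rho(f_{G^*},f_H)\le\rho(f_{G^*},f)+\rho(f,f_H)$. If all $f_H$ coincide, then $f_{G^*}=f_G$. ■
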